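\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Hessian Spectrum Determines How Much Compression Saves\\ in Distributed Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case, independent unbiased compression saves a factor $\sqrt{\min\{n,\kappa\}}$ in communication, where $n$ is the number of workers and $\kappa=L/\mu$ is the condition number. This factor is a constant for few workers, however large the model is. We determine the saving for every Hessian spectrum. Suppose that the $j$-th eigenvalue of the Hessian is everywhere at most $\Lambda_j$. The eigenvectors are unknown and may change from point to point. We give an algorithm that, up to logarithmic factors, takes as many rounds as uncompressed Nesterov acceleration, while each worker sends
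\[
\textstyle\sum_{j}\min\big\{\Lambda_j/\mu,\ \sqrt{\Lambda_j/\mu},\ 1+\sqrt{\kappa/n}\big\}
\]
bits in total. The generally-convex case is covered by taking $\mu=\epsilon/\Delta$, where $\epsilon$ is the accuracy and $\Delta$ is the squared initial distance. For every spectrum we prove a matching lower bound on the number of scalars sent by linear methods, with any dependence between their compressors. For power laws $\Lambda_j=Lj^{-\alpha}$ with $1<\alpha\le2$, the cost in high dimension is $\tilde\Theta((L\Delta/\epsilon)^{1/\alpha})$ bits, which is optimal among all protocols. At a fixed small accuracy, the optimal cost is sublinear in the dimension exactly when $\Lambda_j\to0$, and is dimension-free exactly when $\sum_j\Lambda_j<\infty$.
\end{abstract}

\section{Introduction}
Workers that train a model together must exchange information about their gradients. Compression shortens each message but can increase the number of rounds, so its benefit has to be measured by the total communication cost. He, Huang and Yuan \cite{HHY} studied this cost for smooth convex problems in dimension $d$. For linear-spanning algorithms and worst-case compressors, they showed that unbiasedness alone gives no saving over the $\tilde\cO(d\sqrt\kappa)$ numbers per worker sent by Nesterov's method. With independent compressors, ADIANA \cite{ADIANA} lowers the cost to $\tilde\cO(d+d\sqrt{\kappa/n})$, and this is optimal in their model.

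These bounds charge all $d$ directions for the largest curvature. Learning problems often have only a few directions of large curvature \cite{GKX}. This leads to the first question.
\begin{center}
\textit{Q1. For which Hessian spectra can compression save more than a factor $\sqrt n$?}
\end{center}
If the eigenvectors were fixed and known, accelerated coordinate descent in the eigenbasis would communicate the $j$-th coordinate about $\sqrt{\Lambda_j/\mu}$ times \cite{AQRY,NS}. But no worker knows this basis, and each of its vectors takes $d$ numbers to send. For a non-quadratic objective there need not be a fixed basis at all. For example, the Hessian of $\ln\sum_{j=1}^de^{x_j}$, $d\ge2$, has trace at most $1$ everywhere, while any fixed matrix that dominates it has trace at least $d/4$.
\begin{center}
\textit{Q2. What is the optimal cost when only the eigenvalues are controlled?}
\end{center}
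Our answers are expressed through the quantity
\begin{equation}\label{eq:K}
\cK_n(\Lambda)=\sum_{j=1}^d\min\left\{\frac{\Lambda_j}{\mu},\ \sqrt{\frac{\Lambda_j}{\mu}},\ 1+\sqrt{\frac{\kappa}{n}}\right\}.
\end{equation}
Each direction pays the square root of its own condition number. Directions flatter than $\mu$, which occur in the generally-convex case, pay less than one number each. Independence between workers caps the price of any direction. For the flat spectrum $\Lambda_j\equiv L$, formula \eqref{eq:K} recovers the cost in \cite{HHY}.

\subsection{Contributions}
\begin{itemize}
\item We propose DYAC (dyadic accelerated compression). It takes $\tilde\cO(\sqrt\kappa)$ rounds and $\tilde\cO(\cK_n)$ bits per worker on general smooth convex objectives (Theorem~\ref{thm:upper}). The hidden factors do not depend on $d$. To our knowledge, bounds in terms of $\sum_j\sqrt{\Lambda_j/\mu}$ alone required a quadratic objective or a known eigenbasis, and the joint dependence on $n$ and the spectrum is new even for quadratics.
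\item We prove that linear methods need $\tilde\Omega(\cK_n)$ numbers per worker, for every spectrum, dimension and number of workers (Theorem~\ref{thm:linear}). The method may choose its own linear compressors and correlate them freely.
\item We prove a lower bound in bits for arbitrary protocols (Theorem~\ref{thm:bits}). It shows that DYAC is optimal for power laws with exponent in $(1,2]$. It also gives necessary and sufficient conditions for sublinear and for dimension-free communication (Corollary~\ref{cor}).
\item We extend DYAC to stochastic gradients. It keeps the linear speedup in samples and needs $\tilde\cO(\cK_1)$ bits per worker in each direction (Theorem~\ref{thm:stoch}).
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\caption{Numbers sent per worker on strongly-convex problems, without logarithmic factors. The last column takes $n=2$ and $\Lambda_j=\mu(d/j)^2$, with the worst choice of eigenvectors.}\label{tab}
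\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Structure used}&\textbf{Cost}&\textbf{Example}\\
\midrule
\textbf{Lower bound, linear methods (Thm.~\ref{thm:linear})}&eigenvalues only&$\cK_n(\Lambda)$&$d$\\
\midrule
Nesterov \cite{Nes}&none&$d\sqrt\kappa$&$d^2$\\
ADIANA \cite{ADIANA,HHY}&none&$d+d\sqrt{\kappa/n}$&$d^2$\\
CORE-GD \cite{CORE}&fixed $H\succeq\nabla^2f$&$\tr(H)/\mu$&$d^2$\\
Accelerated coordinate descent \cite{AQRY,NS}&fixed $H\succeq\nabla^2f$&$\sum_j\sqrt{H_{jj}/\mu}$&$d^{3/2}$\\
CORE-AGD, as stated in \cite{CORE}&quadratic $f$&$\sum_j\sqrt{\Lambda_j/\mu}$&$d$\\
\textbf{DYAC (Thm.~\ref{thm:upper})}&eigenvalues only&$\cK_n(\Lambda)$&$d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\noindent\textbf{Independent compression.}
DIANA \cite{DIANA} and ADIANA \cite{ADIANA} compress the difference between a local gradient and a shift, so that independent errors average out. We use the same principle on short time scales.

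\noindent\textbf{Compression and curvature.}
Safaryan, Hanzely and Richt\'arik \cite{SHR} build compressors from smoothness matrices known to the server. The closest work is CORE \cite{CORE}, which uses shared Gaussian sketches. It gives a trace bound without acceleration and states the square-root bound for quadratics. Its zeroth-order counterpart \cite{YYFL} treats non-quadratic functions under a Lipschitz Hessian, with an extra term proportional to $d$. Omiya, Poirion and Takeda \cite{OPT} accelerate shared sketches under a fixed smoothness matrix. Unaccelerated dimension-free bounds for finding stationary points appear in \cite{DeCom}. For linear systems, Derezi\'nski and Sidford \cite{DS} obtain running times governed by generalized means of the spectrum.

\noindent\textbf{Acceleration on several time scales.}
Our iteration builds on linear coupling \cite{AO} and on the attraction to past iterates used by Katyusha \cite{Kat}. Summing noisy estimates over dyadic blocks comes from differential privacy \cite{DNPR,FTRL}. Yarotsky \cite{Yar} uses momentum with long memory to accelerate stochastic methods on quadratics with power-law spectra.

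\noindent\textbf{Lower bounds.}
Bounds that are linear in $d$ and hold for arbitrary protocols appear in \cite{TL,AK}. Theorem~\ref{thm:bits} is a spectral version of that kind of bound. Theorem~\ref{thm:linear} applies the polynomial method for oblivious algorithms \cite{AS} to the determinant of the residual map.

\section{Problem setup}
A server and $n$ workers minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\RR^d$, starting from $x^0=0$. Only worker $i$ knows $f_i$. An output $\hat x$ is \emph{$\epsilon$-accurate} if $\EE f(\hat x)-f^\star\le\epsilon$.

\subsection{Function class}
\begin{assumption}[\sc Convexity and smoothness]\label{ass:f}
Each $f_i$ is convex and $L$-smooth. The average $f$ is twice continuously differentiable. It has a minimizer $x^\star$ with $\|x^\star\|^2\le\Delta$ and $\max_i\|\nabla f_i(x^\star)\|\le\zeta L\sqrt\Delta$, where $\zeta\ge n$.
\end{assumption}
The heterogeneity bound $\zeta$ affects only the number of bits per scalar, and only logarithmically. We treat two cases together.
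\begin{itemize}
\item \textbf{Strongly-convex (SC):} $f$ is $\mu$-strongly convex and $0<\epsilon\le\mu\Delta$.
\item \textbf{Generally-convex (GC):} $0<\epsilon\le L\Delta$, and we \emph{define} $\mu=\epsilon/\Delta$.
\end{itemize}
In both cases $\kappa=L/\mu\ge1$. A tilde hides powers of $\ln(2n\zeta L\Delta/\epsilon)$.

Let $\lambda(x)=(\lambda_1(x)\ge\dots\ge\lambda_d(x))$ be the eigenvalues of $\nabla^2f(x)$. A \emph{profile} is a sequence $L\ge\Lambda_1\ge\dots\ge\Lambda_d\ge0$, with $\Lambda_d\ge\mu$ in the SC case. We write $\cF_\Lambda$ for the problems that satisfy Assumption~\ref{ass:f} and $\lambda_j(x)\le\Lambda_j$ for all $x$ and $j$. This condition concerns only the global objective.

\subsection{Compressor class}
Our algorithm uses the following compressor.
\begin{definition}[\sc Gaussian sketch]\label{def:C}
Let $r>0$ and $\theta\ge0$. Draw $M\sim\mathrm{Poisson}(r)$ and $u_1,u_2,\ldots\sim N(0,I_d)$ independently, from randomness shared with the server. To compress $a\in\RR^d$, the worker sends the numbers $\ip{u_p}{a}$, $p\le M$, at resolution $\theta$. The server forms
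\[
C(a)=\frac1r\sum_{p=1}^M\big(\ip{u_p}{a}+e_p\big)u_p,
\]
where $e_p$ is the rounding error.
\end{definition}
If $\theta=0$, then $e_p=0$, and $C$ is unbiased with relative variance $\omega=(d+2)/r$. If $\theta>0$, we use subtractive dithering \cite{Sch}. To send $c$, the worker transmits the integer $z$ nearest to $(c+U)/\theta$, where $U$ is fresh, shared and uniform on $[-\theta/2,\theta/2]$. The server decodes $\theta z-U$. The error is uniform on $[-\theta/2,\theta/2]$ for every $c$, so the $e_p$ are independent of each other and of $(a,M,(u_p)_p)$. A prefix-free code \cite{Eli} represents $z$ in $\cO(\ln(2+|c|/\theta))$ bits.

\subsection{Algorithm class}
A \emph{protocol} is any randomized interactive procedure in which the workers send self-delimiting bit strings to the server. Local computation and the encoding are unrestricted. We also consider a class of methods that send real numbers.
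\begin{definition}[\sc Linear method]\label{def:lin}
A linear method draws a random seed independently of the problem. The seed fixes a finite sequence of transmissions, their senders, and all the coefficients below. Each transmission by worker $i$ is one number, a finite sum $\sum_c\ip{v_c}{\nabla f_i(y_c)}$ with fixed vectors $v_c$. The points $y_c$ and the output $\hat x$ are fixed linear functions of the numbers transmitted earlier.
\end{definition}
This class contains Nesterov's method and accelerated coordinate descent. It contains DIANA and ADIANA with random sparsification or linear sketches, whether shared, independent or otherwise correlated. It also contains DYAC with $\theta=0$. It excludes local steps and data-dependent choices of coordinates.

\subsection{Total communication cost}
Following \cite{HHY}, we charge for messages from the workers to the server. The \emph{total communication cost} (TCC) is the largest expected amount sent by one worker, over all workers and all problems in the class. We measure it in numbers for linear methods and in bits for protocols.

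\section{The spectrum limits the saving}
The lower bounds apply once the accuracy is small enough:
\begin{equation}\label{eq:small}
20\epsilon\le\mu\Delta\quad\text{(SC)},\qquad 20\epsilon\le\Delta\min\{\Lambda_1,L/n\}\quad\text{(GC)}.
\end{equation}
\begin{theorem}\label{thm:linear}
Let $n,d\ge1$, let $\Lambda$ be any profile, and assume \eqref{eq:small}. Every linear method that is $\epsilon$-accurate on $\cF_\Lambda$ has a TCC of
\[
\Omega\big(\cK_n(\Lambda)/\ln(2\kappa)\big)\quad\text{numbers}.
\]
In fact, each worker sends this many numbers in expectation. The proof is in Appendix~\ref{app:lower}.
\end{theorem}
\begin{theorem}\label{thm:bits}
Under the same conditions, every protocol that is $\epsilon$-accurate on $\cF_\Lambda$ has a TCC of at least
\[
\frac1{20}\sum_{j=2}^d\min\{1,\Lambda_j/\mu\}\quad\text{bits}.
\]
The proof is in Appendix~\ref{app:lower}.
\end{theorem}
Theorem~\ref{thm:bits} measures the cost of describing a solution: it holds even when one worker knows $x^\star$ from the start. For many spectra, the whole optimization turns out to cost no more than this, up to logarithmic factors.

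\section{Dyadic compression attains the limit}
\subsection{An intuition on why time scales help}
In a standard accelerated method, a compression error enters the momentum and stays there. The analysis then pays for its Euclidean variance, which grows with $d$. DYAC discards old errors. The server uses a coarse sketch of the most recent gradients and, as they age, replaces it by a fresh and finer sketch of their average. A block of $2^k$ gradients gets a sketch of size proportional to $2^k$, and this sketch is used for only $2^k$ rounds.

During that time the iteration can respond only to curvature above a threshold $\rho_k\propto4^{-k}$. We make this precise with the Moreau envelope $f_\rho(y)=\min_x\{f(x)+\frac\rho2\|x-y\|^2\}$. Its Hessian is $\rho H(H+\rho I)^{-1}$, where $H$ is the Hessian of $f$ at the minimizing $x$. Thus $f_\rho$ is convex, $C^2$ and $\rho$-smooth, and
\begin{equation}\label{eq:df}
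\tr\nabla^2f_\rho\le\rho\,\df(\rho),\qquad \df(\rho):=\sup_x\sum_{j=1}^d\frac{\lambda_j(x)}{\lambda_j(x)+\rho}.
\end{equation}
We show that a sketch at scale $k$ can be charged for its effect on $f_{\rho_k}$. For Gaussian noise this effect is controlled by the trace, so the eigenvectors play no role. About $\df(\rho)$ numbers per block therefore suffice at threshold $\rho$. There are about $\sqrt{\rho/\mu}$ such blocks, and eigenvalue $\lambda_j$ contributes at most $\sqrt{\lambda_j/\mu}$ to the product. On scales shorter than $\sqrt n$ rounds, independent sketches give a further saving.

\subsection{The algorithm}
Let $\cK>0$ satisfy $\cK\ge\sup_x\cK_n(\lambda(x))$. Let $\ell$ be the least positive integer with $4^\ell\ge128(\ell+1)^2\kappa$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
m=\ell+1,\qquad T=2^\ell,\qquad \beta=\frac1{4m},\qquad \nu=\frac{\mu}{8m},\\
q=\min\{\ell,\lfloor\log_4n\rfloor\},\qquad r_k=2^{17}m^4\cK\,2^{k-\ell}.
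\end{gathered}
\end{equation}
Take $\theta=0$ when sending real numbers and $\theta=\nu\sqrt\Delta$ when sending bits.

A run has $2\ell$ stages of $T$ rounds. Stage $s$ uses
\[
\nu_s=2^{2\ell-s}\nu,\qquad \rho_k=4^{\ell-k}\nu_s\quad(0\le k\le\ell).
\]
The \emph{blocks of level $k$} in a stage are $J=\{(a-1)2^k+1,\dots,a2^k\}$ for $1\le a\le2^{\ell-k}$. The \emph{predecessor} $J^-$ is the previous block of the same level. If $a=1$, it is the entire previous stage, denoted $O$. In the first stage, $O$ consists of the single point $x^0$. We write $\bar x_J$, $g_J$ and $g_{i,J}$ for the averages of $x_t$, $\nabla f(x_t)$ and $\nabla f_i(x_t)$ over $J$. The weight and step size of $J$ are
\[
\beta_J=\frac{\beta T}{2^k},\qquad
\gamma_J=\frac4{\rho_k}\Big((\ell-k)\mathbf 1\{a\text{ even}\}+m\mathbf 1\{k=0,\ a\ge2\}\Big).
\]

For a completed block $I$ of level $k$, the server obtains an estimate $\hat g_I$ of $g_I$ from fresh sketches with $r=r_k$. The sketches $C_i^{\rm sh}$ use the same $M$ and $u_p$ for all workers. The sketches $C_i^{\rm ind}$ are independent. If $k\ge q$, put
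\begin{equation}\label{eq:high}
\hat g_I=\frac1n\sum_{i=1}^nC_i^{\rm sh}(g_{i,I}).
\end{equation}
If $k<q$, let $P$ be the block of level $q$ that contains $I$, and put
\begin{equation}\label{eq:low}
\hat g_I=\frac1n\sum_{i=1}^n\Big(C_i^{\rm sh}(g_{i,P^-})+C_i^{\rm ind}(g_{i,I}-g_{i,P^-})\Big).
\end{equation}
Algorithm~\ref{alg} describes a run. Each worker stores $\cO(\ell)$ gradient sums.

\begin{algorithm}[t]
\caption{DYAC (one run)}\label{alg}
\KwIn{$x^0$, $\Delta$, $\mu$, $L$, $\cK$.}
\For{$s=1,\dots,2\ell$}{
\For{$t=1,\dots,T$}{
\For{each block $J$ that begins at $t$}{
If $\gamma_J>0$, the workers send the sketches that define $\hat g_{J^-}$\;
The server sets $w_J=\bar x_{J^-}-\gamma_J\hat g_{J^-}$, or $w_J=\bar x_{J^-}$ if $\gamma_J=0$\;}
The server broadcasts $x_t=\big(x^0+\sum_{J\ni t}\beta_Jw_J\big)\big/\big(1+\sum_{J\ni t}\beta_J\big)$\;
Worker $i$ computes $\nabla f_i(x_t)$ and updates its sums\;}}
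\KwOut{the average of $x_1,\dots,x_T$ in the last stage.}
\end{algorithm}

In the GC case DYAC makes one run. In the SC case it makes runs $p=0,1,\dots$, each starting from the previous output, with $(4^{-p}\Delta,\mu/8,8\cK)$ in place of $(\Delta,\mu,\cK)$. It stops after the first run with $4^{-p}\mu\Delta/8\le\epsilon$.

\subsection{Convergence and communication}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:f}, DYAC is $\epsilon$-accurate in both cases. It uses
\[
\cO\Big(\sqrt\kappa\,\ln^2(2\kappa)\ln\frac{2\mu\Delta}\epsilon\Big)\ \text{rounds}
\quad\text{and}\quad
\cO\Big(\cK\ln^6(2\kappa)\ln\frac{2\mu\Delta}\epsilon\Big)\ \text{expected numbers per worker}.
\]
The bound on expected bits is larger by a factor $\cO(\ln(2n\zeta L\Delta/\epsilon))$. In particular, the TCC on $\cF_\Lambda$ is $\tilde\cO(\cK_n(\Lambda))$ bits. The proof is in Appendix~\ref{app:upper}.
\end{theorem}

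\begin{theorem}\label{thm:stoch}
Suppose that the workers have only independent unbiased stochastic gradients, with variance at most $\sigma^2$. Take $q=0$ and $\cK\ge\sup_x\cK_1(\lambda(x))$, and replace the block averages by minibatch estimates. Then the conclusions of Theorem~\ref{thm:upper} in terms of $\cK$ hold with
\[
\tilde\cO\Big(\sqrt\kappa+\frac{\sigma^2}{n\mu\epsilon}\Big)
\]
samples per worker. The broadcasts can also be implemented with $\tilde\cO(\cK)$ expected bits in total. The proof is in Appendix~\ref{app:stoch}.
\end{theorem}

\noindent\textbf{Optimality among linear methods.}
By Theorems~\ref{thm:linear} and~\ref{thm:upper}, the optimal TCC of linear methods is $\tilde\Theta(\cK_n(\Lambda))$ for every profile. The saving relative to the uncompressed cost $d\sqrt\kappa$ is therefore $\tilde\Theta(d\sqrt\kappa/\cK_n(\Lambda))$. This answers Q2 for that class.

\noindent\textbf{Optimality among all protocols.}
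The next statement answers Q1 in high dimension.
\begin{corollary}\label{cor}
Assume \eqref{eq:small}, and let $\mathrm{TCC}^\star$ be the optimal cost in bits on $\cF_\Lambda$ over all protocols.
\begin{enumerate}
\item (GC) Fix $n,L,\Delta,\zeta,\epsilon$ and an infinite profile, and let $d\to\infty$. Then $\mathrm{TCC}^\star=o(d)$ if and only if $\Lambda_j\to0$. Moreover, $\mathrm{TCC}^\star$ is bounded if and only if $\sum_j\Lambda_j<\infty$.
\item (GC) If $\Lambda_j=Lj^{-\alpha}$ for a fixed $\alpha\in(1,2]$ and $d\ge\kappa^{1/\alpha}$, then $\mathrm{TCC}^\star=\tilde\Theta((L\Delta/\epsilon)^{1/\alpha})$.
\item (SC) If $d\ge2$ and $\Lambda_j\le\mu(d/j)^2$ for all $j$, then $\mathrm{TCC}^\star=\tilde\Theta(d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, $\cK_n\le\sum_{j\le d}\Lambda_j/\mu$, while Theorem~\ref{thm:bits} gives at least $\sum_{j=2}^d\Lambda_j/(20L)$. For the second, split \eqref{eq:K} at $j=\kappa^{1/\alpha}$ to get $\cK_n=\tilde\cO(\kappa^{1/\alpha})$. Theorem~\ref{thm:bits} gives at least $(\lfloor\kappa^{1/\alpha}\rfloor-1)/20$. For the third, $\cK_n\le\sum_j\min\{d/j,\sqrt\kappa\}=\cO(d\ln(2\kappa))$, and the lower bound is $(d-1)/20$.
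\end{proof}
In the third case $\kappa$ can be as large as $d^2$, yet each worker sends the equivalent of only polylogarithmically many gradients. Logistic regression with features of norm at most one gives another example, since its Hessian has trace at most $1/4$. Under Assumption~\ref{ass:f} it needs $\tilde\cO(\Delta/\epsilon)$ bits per worker and $\tilde\cO(\sqrt{\Delta/\epsilon})$ rounds, in any dimension and for any partition of the data.

\section{Conclusion}
The communication needed for smooth convex optimization is at most $\tilde\cO(\cK_n)$, a sum over the Hessian eigenvalues, and this cost is compatible with the accelerated number of rounds. It is optimal for every profile among linear methods, and among all protocols in the regimes of Corollary~\ref{cor}. We do not claim optimality among all protocols for every profile; cutting-plane methods, for instance, are cheaper when $d\ll\sqrt\kappa$. The constants and logarithmic factors have not been optimized, and ADIANA has the sharper guarantee on a flat spectrum. Reducing these factors and testing the method numerically are left for future work.

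\appendix
\section{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:bits}}\label{app:lower}
Fix a worker $i$. For a linear method, let $M$ be the number of its transmissions. This number depends only on the seed, so lower bounds on $\EE M$ from different instances can be combined.

\subsection{Linear methods: strongly-convex case}\label{app:sc}
This subsection needs only $\delta:=2\epsilon/(\mu\Delta)\le1/2$. We use an averaged form of the Bernstein--Walsh inequality.
\begin{lemma}\label{lem:bw}
For $\mu,Z>0$, there is a probability measure $\pi$ on $[0,Z]$ such that every polynomial $p$ of degree at most $M$ with $p(-\mu)=1$ satisfies $\int\ln|p|\,d\pi\ge-2M\sqrt{\mu/Z}$.
\end{lemma}
\begin{proof}
The map $z(w)=-Z(1-w)^2/(4w)$ sends the unit circle to $[0,Z]$. It sends $e^{-a}$ to $-\mu$, where $a=2\operatorname{arcsinh}\sqrt{\mu/Z}\le2\sqrt{\mu/Z}$. Let $\pi$ be the image of the Poisson measure at $e^{-a}$. The function $w^Mp(z(w))$ is a polynomial, so the logarithm of its modulus is subharmonic. Evaluating at $e^{-a}$ gives $-aM\le\int\ln|p|\,d\pi$.
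\end{proof}

\noindent(Step 1: the instances.) Fix $j\le d$ and let $\Pi$ project onto the first $j$ coordinates. Put $Z_j=\min\{\Lambda_j-\mu,(L-\mu)/n\}$. For $z\in[0,Z_j]$ and $x^\star\in\{\sqrt\Delta e_1,\dots,\sqrt\Delta e_j\}$, set $b=(\mu+z)x^\star$ and
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{nz}2\|\Pi x\|^2-n\ip bx,\qquad f_{i'}(x)=\frac\mu2\|x\|^2\quad(i'\ne i).
\]
This problem belongs to $\cF_\Lambda$ and has minimizer $x^\star$. We identify the range of $\Pi$ with $\RR^j$.

\medskip\noindent(Step 2: the residual map.) Fix the seed. The messages of the other workers are fixed linear functions of earlier messages, so we can eliminate them. The vector $y\in\RR^M$ of messages of worker $i$ then satisfies
\[
y=(A_0+zA_1)y+Eb,\qquad \Pi\hat x=Wy.
\]
The four matrices depend only on the seed, and $A_0,A_1$ are strictly lower triangular. Hence $x^\star-\Pi\hat x=R(z)x^\star$, where
\[
R(z)=I_j-(\mu+z)W(I_M-A_0-zA_1)^{-1}E.
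\]
Since $\det(I_M-A_0-zA_1)=1$, Sylvester's determinant identity gives
\[
\det R(z)=\det\big(I_M-A_0-zA_1-(\mu+z)EW\big).
\]
Thus $\det R$ is a polynomial of degree at most $M$, and $\det R(-\mu)=1$.

\medskip\noindent(Step 3: two bounds.) Strong convexity and $\epsilon$-accuracy, summed over the $j$ choices of $x^\star$, give $\EE\|R(z)\|_F^2\le j\delta$ for every $z\in[0,Z_j]$. The arithmetic--geometric mean inequality gives $|\det R|\le(\|R\|_F^2/j)^{j/2}$. If $Z_j>0$, Lemma~\ref{lem:bw} and Jensen's inequality imply
\[
-2\sqrt{\mu/Z_j}\,\EE M\le\EE\int\ln|\det R|\,d\pi\le\frac j2\ln\delta.
\]
Therefore $\EE M\ge\frac{\ln2}4j\sqrt{Z_j/\mu}$, which also holds when $Z_j=0$.

Next take $j=d$ and $z=0$. The matrix $I_d-R(0)$ has rank at most $M$, so $\|R(0)\|_F^2\ge d-M$. This gives $\EE M\ge d/2$.

\medskip\noindent(Step 4: summation.) The $j$-th term $c_j$ of \eqref{eq:K} satisfies $c_j\le2+\sqrt{Z_j/\mu}$. By Step 3, $\EE M=\Omega(\max_jjc_j)$. The $c_j$ are nonincreasing and lie in $[1,\sqrt\kappa]$. Those in any range $[a,2a)$ have sum at most $2\max_jjc_j$. Since $\cO(\ln(2\kappa))$ such ranges suffice, $\EE M=\Omega(\cK_n/\ln(2\kappa))$.\qed

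\subsection{Instances with a hidden direction}
Put $S=\sum_{j=2}^d\min\{1,\Lambda_j/\mu\}$. The bounds below in terms of $S$ are trivial if $S=0$.
\begin{lemma}\label{lem:spike}
Assume \eqref{eq:small} and $S>0$. There are a matrix $G$ and problems in $\cF_\Lambda$ indexed by $\chi\in\{\pm1\}^d$, in which only $f_i$ depends on $\chi$, with the following property. For uniform $\chi$, every $\epsilon$-accurate output satisfies
\[
\EE\ip\chi{G\hat x}\ge\tfrac23\sqrt{S\Delta},\qquad \EE\|G\hat x\|^2\le6\Delta.
\]
\end{lemma}
\begin{proof}
Let $G$ be diagonal, with $G_{jj}^2=\min\{1,\Lambda_{j+1}/\mu\}$ for $j<d$ and $G_{dd}=0$. Then $u=G\chi/\sqrt S$ is a unit vector. Put $x^\star=\sqrt\Delta\,u$.

In the SC case, take $f_{i'}=\frac\mu2\|x\|^2$ for $i'\ne i$ and $f_i=\frac\mu2\|x\|^2-n\mu\ip{x^\star}x$. By \eqref{eq:small}, $\EE\|\hat x-x^\star\|^2\le\Delta/10$.

In the GC case, take $f_{i'}=0$ for $i'\ne i$ and $f_i=nf$, where
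\[
f(x)=\frac{19\mu}2\ip u{x-x^\star}^2+\frac\mu2\|G(x-x^\star)\|^2.
\]
By Weyl's inequalities, $\lambda_1\le20\mu$ and $\lambda_{j+1}\le\mu G_{jj}^2\le\Lambda_{j+1}$. So the problem belongs to $\cF_\Lambda$ by \eqref{eq:small}.

In both cases, $\epsilon$-accuracy gives $\EE\ip u{\hat x-x^\star}^2\le\Delta/9$ and $\EE\|G(\hat x-x^\star)\|^2\le2\Delta$. The first bound implies $\EE\ip u{\hat x}\ge\frac23\sqrt\Delta$. The second, with $\|Gx^\star\|^2\le\Delta$, implies $\EE\|G\hat x\|^2\le6\Delta$.
\end{proof}

\subsection{Linear methods: generally-convex case}
On the instances of Lemma~\ref{lem:spike}, the other workers send zeros. Hence $G\hat x$ lies in a subspace of dimension at most $M$ that depends only on the seed. The projection of $\chi$ onto this subspace has expected squared norm at most $\EE M$. By Cauchy--Schwarz, $\frac49S\Delta\le6\Delta\,\EE M$, so $\EE M\ge2S/27$.

Let $d'\ge1$ be the number of indices with $\Lambda_j\ge4\mu$. The terms of \eqref{eq:K} with $j>d'$ sum to at most $2S$. For the remaining terms, apply Appendix~\ref{app:sc} to functions of the first $d'$ coordinates, with strong convexity parameter $4\mu$ on those coordinates. Here $\delta=1/2$. Replacing $\mu$ by $4\mu$ changes each term with $j\le d'$ by a factor of at most two. Together the two bounds prove Theorem~\ref{thm:linear}.\qed

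\subsection{Arbitrary protocols}
Let $B$ be the expected number of bits sent by worker $i$ on the instances of Lemma~\ref{lem:spike}. Given all random seeds, its transcripts form a prefix-free set and determine $\hat x$. The seeds are independent of $\chi$, so the mutual information satisfies $I(\chi;\hat x)\le B\ln2$.

For any distribution $Q$ on $\{\pm1\}^d$, subadditivity of entropy and Pinsker's inequality give $\|\EE_Q\chi\|^2\le2\,\mathrm{KL}(Q\,\|\,\text{uniform})$. Hence $\EE\|\EE[\chi\mid\hat x]\|^2\le2B\ln2$. By Lemma~\ref{lem:spike} and Cauchy--Schwarz,
\[
\tfrac49S\Delta\le\big(\EE\ip{\EE[\chi\mid\hat x]}{G\hat x}\big)^2\le12\Delta B\ln2.
\]
Thus $B\ge S/(27\ln2)\ge S/20$, which proves Theorem~\ref{thm:bits}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We analyze one run from a possibly random point with $\EE\|x^0-x^\star\|^2\le\Delta$. By induction, all iterates have finite second moments. The choice of $\ell$ gives
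\begin{equation}\label{eq:basic}
m=\cO(\ln(2\kappa)),\qquad T\le23m\sqrt\kappa,\qquad \rho_0\ge4^\ell\nu\ge16mL,\qquad \gamma_J\le8m/\rho_k,
\end{equation}
where $k$ is the level of $J$.

Write $\mathcal D(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. Convexity and smoothness of the $f_i$ imply
\begin{equation}\label{eq:coco}
\|\nabla f(y)-\nabla f(x)\|^2\le\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L\,\mathcal D(y,x).
\end{equation}
Fix a stage $s$. Let $R=\{1,\dots,T\}$ and $g_t=\nabla f(x_t)$. For a block $J$ of level $k$, define
\[
F_J=\operatorname*{avg}_{t\in J}f(x_t)-f^\star,\qquad
D_J=\operatorname*{avg}_{t'\in J^-,\,t\in J}\mathcal D(x_{t'},x_t),\qquad
N_J=\frac{\|g_J\|^2}{\rho_k}.
\]
Define $F_O$ in the same way and put $N_O=\|g_O\|^2/\nu_s$. All these quantities are nonnegative. The compression error enters through
\[
v_J=-2\gamma_J(\hat g_{J^-}-g_{J^-}),\qquad V_J=f_{\rho_k}(\bar x_{J^-}+v_J)-f_{\rho_k}(\bar x_{J^-}),
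\]
with $v_J=0$ when $\gamma_J=0$. Let $D$, $N$ and $V$ be the sums of $D_J$, $N_J$ and $V_J$ over all blocks of the stage.

\subsection{Progress in one stage}
The step sizes are chosen so that the average gradient of every block is controlled.
\begin{lemma}\label{lem:damp}
$\sum_J\gamma_J\ip{g_J}{g_{J^-}}\ge2N-D/4$.
\end{lemma}
\begin{proof}
Let $N^{(k)}$ be the sum of $N_J$ over level $k$. If $J$ has even index, then $Q=J^-\cup J$ is a block of the next level, and
\[
2\ip{g_J}{g_{J^-}}=4\|g_Q\|^2-\|g_J\|^2-\|g_{J^-}\|^2.
\]
Since $\rho_{k+1}=\rho_k/4$, the first part of $\gamma_J$ contributes
\[
2\sum_{k=0}^{\ell-1}(\ell-k)\big(N^{(k+1)}-N^{(k)}\big)=2\sum_{k=1}^\ell N^{(k)}-2\ell N^{(0)}.
\]
By \eqref{eq:coco} and \eqref{eq:basic}, the second part contributes
\[
\frac{4m}{\rho_0}\sum_{t=2}^T\ip{g_t}{g_{t-1}}\ge2mN^{(0)}-\frac{2m}{\rho_0}\sum_{t=2}^T\|g_t-g_{t-1}\|^2\ge2mN^{(0)}-\frac D4.
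\]
Add the two contributions and use $m=\ell+1$.
\end{proof}

The gradients in $J$ depend on the error $v_J$. The next bound holds for every realization, so this dependence causes no difficulty.
\begin{lemma}\label{lem:env}
$\ip{g_J}{v_J}\le D_J+N_J/2+V_J$.
\end{lemma}
\begin{proof}
The affine function $A(y)=\operatorname{avg}_{t\in J}[f(x_t)+\ip{g_t}{y-x_t}]$ lies below $f$ and has slope $g_J$. Taking Moreau envelopes gives $f_{\rho_k}\ge A-N_J/2$. Also,
\[
A(\bar x_{J^-})=\operatorname*{avg}_{t'\in J^-}f(x_{t'})-D_J\ge f(\bar x_{J^-})-D_J\ge f_{\rho_k}(\bar x_{J^-})-D_J.
\]
Evaluate $f_{\rho_k}\ge A-N_J/2$ at $\bar x_{J^-}+v_J$ and substitute.
\end{proof}

\begin{lemma}\label{lem:stage}
For every realization,
\[
F_R+\beta N_R\le\tfrac14F_O+2m\nu_s\|x^0-x^\star\|^2+\beta\big(\tfrac12V-\tfrac14D-\tfrac14N\big).
\]
\end{lemma}
\begin{proof}
The update says that $x_t-x^0+\sum_{J\ni t}\beta_J(x_t-w_J)=0$. Take the inner product with $g_t$ and average over $t$. We have $\beta_J|J|=\beta T$ and
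\[
\ip{g_t}{x_t-x_{t'}}=f(x_t)-f(x_{t'})+\mathcal D(x_{t'},x_t).
\]
It follows that
\[
0=\frac1T\sum_t\ip{g_t}{x_t-x^0}+\beta\sum_J\Big(F_J-F_{J^-}+D_J+\gamma_J\ip{g_J}{g_{J^-}}-\tfrac12\ip{g_J}{v_J}\Big).
\]
By convexity, the first term is at least $F_R-\ip{g_R}{x^0-x^\star}$. On each of the $m$ levels, the differences $F_J-F_{J^-}$ telescope to at least $-F_O$. Lemmas~\ref{lem:damp} and~\ref{lem:env} now give
\[
F_R\le\ip{g_R}{x^0-x^\star}+\tfrac14F_O+\beta\big(\tfrac12V-\tfrac14D-\tfrac74N\big).
\]
Finally, $\ip{g_R}{x^0-x^\star}\le\frac\beta2N_R+2m\nu_s\|x^0-x^\star\|^2$ by Young's inequality, and $N_R\le N$.
\end{proof}

\subsection{Compression error}
\begin{lemma}\label{lem:sketch}
Let $\phi$ be convex and $C^2$, with $\tr\nabla^2\phi\le\tau$ everywhere. Let $C$ be as in Definition~\ref{def:C}, where the $e_p$ are any i.i.d.\ centered variables bounded by $\theta$ and independent of $M$ and $(u_p)_p$. For fixed $y,a\in\RR^d$ and $c\in\RR$,
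\[
\EE\phi\big(y+c(C(a)-a)\big)\le\phi(y)+\frac{2c^2\tau}r\big(\|a\|^2+\theta^2\big).
\]
\end{lemma}
\begin{proof}
Write $a=\|a\|v$ with $\|v\|=1$, and $u_p=z_pv+u_p^\perp$ with $u_p^\perp\perp v$. Put $h_p=z_p\|a\|+e_p$. Then
\[
C(a)=Xv+Z,\qquad X=\frac1r\sum_{p\le M}h_pz_p,\qquad Z=\frac1r\sum_{p\le M}h_pu_p^\perp.
\]
Given $M$ and all $z_p,e_p$, the vector $Z$ is a centered Gaussian with covariance $\Sigma\preceq YI$, where $Y=r^{-2}\sum_{p\le M}h_p^2$. Under this conditioning, for any fixed $y'$,
\[
\frac d{dt}\EE\phi(y'+c\sqrt tZ)=\frac{c^2}2\EE\tr\big(\Sigma\nabla^2\phi(y'+c\sqrt tZ)\big)\le\frac{c^2\tau Y}2.
\]
The moment formulas for Poisson sums give
\[
\EE Y\le\frac{\|a\|^2+\theta^2}r,\qquad \EE X=\|a\|,\qquad \operatorname{Var}X\le\frac{3\|a\|^2+\theta^2}r.
\]
Integrate over $t\in[0,1]$ with $y'=y+c(X-\|a\|)v$. Since $\phi$ is $\tau$-smooth, $\EE\phi(y')\le\phi(y)+c^2\tau\operatorname{Var}(X)/2$. Adding the two increments proves the claim.
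\end{proof}

\begin{lemma}\label{lem:budget}
In every stage and for $0\le k\le\ell$,
\[
\alpha_k:=\frac{512m^2\df(\rho_k)}{r_k}\le\frac{2^{\max\{q-k,0\}}}{4m}.
\]
\end{lemma}
\begin{proof}
Let $k\ge q$ and $a=2^{\ell-k}$. By \eqref{eq:par} and \eqref{eq:basic}, $1\le a\le46m(1+\sqrt{\kappa/n})$. Since $\rho_k\ge a^2\nu$, every $\lambda\ge0$ satisfies
\[
\frac{a\lambda}{\lambda+\rho_k}\le\min\Big\{\frac\lambda\nu,\sqrt{\frac\lambda\nu},a\Big\}\le46m\min\Big\{\frac\lambda\mu,\sqrt{\frac\lambda\mu},1+\sqrt{\frac\kappa n}\Big\}.
\]
Summing over the eigenvalues gives $a\df(\rho_k)\le46m\cK$. As $ar_k=2^{17}m^4\cK$, we get $\alpha_k\le1/(4m)$. For $k<q$, use $\df(\rho_k)\le\df(\rho_q)$ and $r_k=2^{k-q}r_q$.
\end{proof}

\begin{lemma}\label{lem:noise}
$\EE V\le\frac14\EE[N+N_O+D]+\theta^2/(2\nu_s)$.
\end{lemma}
\begin{proof}
Let $J$ have level $k$ and $\gamma_J>0$, and put $I=J^-$. Condition on the history before $I$ is compressed. This fixes $\bar x_I$ and the inputs of the sketches. The average of the shared sketches is one sketch of the average input, with averaged rounding errors.

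Apply Lemma~\ref{lem:sketch} to $f_{\rho_k}$, using \eqref{eq:df}. Take $c=-2\gamma_J$ for the shared sketch. If $k<q$, also apply it to each independent sketch in turn, with $c=-2\gamma_J/n$. Since $\gamma_J\le8m/\rho_k$, we obtain
\[
\EE V_J\le\frac{\alpha_k}{\rho_k}\big(\EE E_I+2\theta^2\big),\qquad
E_I=\begin{cases}\|g_I\|^2,&k\ge q,\\[2pt]
\|g_{P^-}\|^2+\frac1{n^2}\sum_i\|g_{i,I}-g_{i,P^-}\|^2,&k<q,\end{cases}
\]
where $P$ is as in \eqref{eq:low}. Each block is compressed at most once, so it suffices to sum the right side over all blocks $I$.

For a level $k\ge q$, Lemma~\ref{lem:budget} gives $\frac{\alpha_k}{\rho_k}\sum_IE_I\le N/(4m)$. For a level $k<q$, Jensen's inequality and \eqref{eq:coco} give
\[
\sum_{I\subset P}E_I\le2^{q-k}\Big(\|g_{P^-}\|^2+\frac{2L}nD_P\Big).
\]
Since $\rho_k=4^{q-k}\rho_q$, Lemma~\ref{lem:budget} implies
\[
\frac{\alpha_k}{\rho_k}\sum_IE_I\le\frac1{4m\rho_q}\sum_P\Big(\|g_{P^-}\|^2+\frac{2L}nD_P\Big)\le\frac{N+N_O+D}{4m}.
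\]
The last step uses $\rho_q\ge\nu_s$ and $n\rho_q\ge4^q\rho_q=\rho_0\ge2L$.

Finally, level $k$ has $2^{\ell-k}$ blocks and $\alpha_k\le2^{\ell-k}/(4m)$. Its rounding terms therefore sum to at most $\theta^2/(2m\nu_s)$. Sum over the $m$ levels.
\end{proof}

\subsection{Accuracy and cost}\label{app:finish}
\noindent\textbf{Accuracy of a run.} Define the Lyapunov function $\Psi_s=F_R+\beta\|g_R\|^2/\nu_s$ at the end of stage $s$. Define $\Psi_0$ in the same way from the point $x^0$, with $\nu_0=4^\ell\nu$. Because $\nu_{s-1}=2\nu_s$, we have $\Psi_{s-1}=F_O+\frac\beta2N_O$. Lemmas~\ref{lem:stage} and~\ref{lem:noise}, together with $\theta^2\le\nu_s^2\Delta$, give
\begin{equation}\label{eq:rec}
\EE\Psi_s\le\tfrac14\EE\Psi_{s-1}+3m\nu_s\Delta.
\end{equation}
Smoothness and \eqref{eq:basic} give $\EE\Psi_0\le L\Delta\le8m\nu_0\Delta$. By induction,
\begin{equation}\label{eq:psi}
\EE\Psi_s\le8m\nu_s\Delta.
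\end{equation}
The same induction works if $3m$ in \eqref{eq:rec} is replaced by $4m$. At $s=2\ell$, convexity shows that the output has expected gap at most $8m\nu\Delta=\mu\Delta$.

\medskip\noindent\textbf{Cost of a run.} There are $2\ell T=\cO(m^2\sqrt\kappa)$ rounds. On one level of one stage, a worker sends at most $2\cdot2^{\ell-k}r_k=2^{18}m^4\cK$ numbers in expectation. The total is $\cO(m^6\cK)$.

To count bits, note that \eqref{eq:psi} gives $\EE f(x_t)-f^\star\le T\,\EE\Psi_s\le T^3\mu\Delta$ for every iterate. The same final bound holds for $x^0$. By \eqref{eq:coco},
\[
\EE\|\nabla f_i(x_t)\|^2\le2\zeta^2L^2\Delta+4nLT^3\mu\Delta.
\]
Each compressed vector $a$ is an average of local gradients or a difference of two such averages. So $\EE\ip{u_p}a^2/\theta^2=\EE\|a\|^2/\theta^2$ is at most a fixed polynomial in $n,\zeta,\kappa$. The Poisson count is independent of $a$ and the $u_p$. By Jensen's inequality, a sketch of expected size $r_k$ takes $\cO(r_k\ln(2n\zeta\kappa))$ bits in expectation.

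\medskip\noindent\textbf{Generally-convex case.} Here $\mu\Delta=\epsilon$, so one run proves the theorem.

\medskip\noindent\textbf{Strongly-convex case.} Replacing $\mu$ by $\mu/8$ multiplies \eqref{eq:K} by at most $8$, so $8\cK$ is a valid input. Let $\Delta_p=4^{-p}\Delta$. If run $p$ starts at expected squared distance at most $\Delta_p$, its output has expected gap at most $\mu\Delta_p/8$. By strong convexity, its expected squared distance is at most $\Delta_{p+1}$. The stopping rule thus gives accuracy $\epsilon$ after $\cO(\ln(2\mu\Delta/\epsilon))$ runs. In the bit count for run $p$, the parameter $\zeta$ becomes $2^p\zeta$, and $4^p\le\mu\Delta/\epsilon$. This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}
With $q=0$, only \eqref{eq:high} is used. Lemma~\ref{lem:budget} holds by the same proof with $1$ in place of $n$. Whenever a block $I$ of level $k$ is compressed, each worker estimates $g_{i,I}$ with
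\[
b=\max\Big\{1,\Big\lceil\frac{17m\sigma^2}{nT\nu^2\Delta}\Big\rceil\Big\}
\]
fresh samples at each iterate of $I$. Then $\hat g_I=C(g_I+\xi_I)$, where, given the past, $\EE\xi_I=0$ and $\EE\|\xi_I\|^2\le\sigma^2/(nb2^k)$.

Lemmas~\ref{lem:damp}--\ref{lem:stage} hold for arbitrary estimates $\hat g_I$. In Lemma~\ref{lem:noise}, first average over the sketch given $\xi_I$. Then average over $\xi_I$, using that $f_{\rho_k}$ is $\rho_k$-smooth. The bound on $\EE V_J$ increases by at most
\[
\Big(\frac{\alpha_k}{\rho_k}+2\gamma_J^2\rho_k\Big)\EE\|\xi_I\|^2\le\frac{129m^2\sigma^2}{\rho_knb2^k}.
\]
These increases sum to at most $129m^3\sigma^2/(\nu_snbT)$ over a stage. After multiplication by $\beta/2$, the sum is at most $m\nu_s\Delta$ by the choice of $b$. Hence \eqref{eq:rec} holds with $4m$ in place of $3m$, and \eqref{eq:psi} follows.

The variance of a local estimate is at most $\sigma^2/b\le nT\nu^2\Delta$, so the bound on bits is unchanged. A run uses at most $2\ell mbT=\tilde\cO(\sqrt\kappa+\sigma^2/(n\mu^2\Delta))$ samples per worker. In the GC case $\mu\Delta=\epsilon$, and in the SC case $\mu\Delta_p\ge\epsilon$ in every run. This gives the sample bound.

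Finally, for each sketch direction the server can broadcast the sum of the $n$ integers it received, using $\tilde\cO(1)$ expected bits. With the directions and dithers drawn from common randomness, every worker then reconstructs $\hat g_I$ and computes $x_t$ itself.\qed

\end{document}
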